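# Combining arbitrarily many case-control studies: root-N inference and two efficiency bounds in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can separate case-control studies be if pooling them is still to reveal their logistic intercepts? Tang, Lin, Dai and Chen (2021) obtained asymptotic normality and semiparametric efficiency for a fixed number $K$ of large studies sharing a covariate distribution. We remove the restriction on $K$. With $N$ subjects in all, three per study suffice for root-$N$ Gaussian inference on that distribution, and two do not. The semiparametric bound is attained whenever $K=o(N/\log N)$, although maximum likelihood can fail already at $K\asymp\sqrt N$. For sufficiently small studies the bound can be unattainable. We identify the bound that replaces it, and attain it however slowly the studies grow.

## 1 Introduction

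The logistic model for a binary response $Y$ and a covariate $X\in\mathbb R^d$ is
$$P(Y=1\mid X=x)=\phi_\theta(x)=\frac{e^{\theta^\top z}}{1+e^{\theta^\top z}},\qquad z=(1,x^\top)^\top,\quad\theta=(\alpha,\beta^\top)^\top.\tag{1}$$
A case-control study samples $X$ separately given $Y=1$ and given $Y=0$. Ordinary logistic regression then estimates $\beta$ efficiently (Prentice and Pyke, 1979; Breslow, Robins and Wellner, 2000), but neither $\alpha$ nor the law $F$ of $X$ is identified. Identification can be restored by unlabeled data (Quan et al., 2024) or external summaries (Shi et al., 2024).

Tang et al. (2021) showed that other case-control studies with the same $F$ can serve this purpose. Their main result, Theorem 2, gives a Gaussian limit for the nonparametric maximum likelihood estimator (MLE), with efficient regression coefficients. It assumes a fixed number of studies, all of diverging size, and a continuous covariate density of bounded support.

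When $K$ grows, the study-specific coefficients become incidental parameters (Neyman and Scott, 1948; Hahn and Newey, 2004). For a finite-dimensional target and groups of size $n$, orthogonalization to a fixed order $q$ permits $K=o(n^q)$ (Bonhomme, Jochmans and Weidner, 2024). Here the common parameter $F$ is infinite-dimensional, and no study identifies its own coefficients.

In this paper we use the fact that the case law, the control law and $F$ are collinear. This gives exactly unbiased estimating equations for $F$ and leads to three results.

- Asymptotic normality holds for **every** $K$ if each study has at least three subjects (Theorem 1).
- For $K=o(N)$, a second estimator has an explicit variance. It equals the semiparametric bound when $K=o(N/\log N)$ (Theorem 2).
- For sufficiently small studies, this variance is the exact minimax variance (Theorem 3). Such studies carry only the information about $F$ that they would carry if their risk functions were unrestricted.

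Eliminating incidental parameters by exact moment conditions is the idea of functional differencing (Bonhomme, 2012). For large studies we borrow the unbiased estimation of Taylor polynomials by sample splitting (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). The lower bound combines the duality behind moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999) with an inequality for exponential sums of the kind studied by Coman and Poletsky (2010).

## 2 Theory and Methods

The covariate lies in a known cube, rescaled to $\mathcal X=[0,1]^d$. For a finite signed measure $\nu$, write $\nu(g)=\int g\,d\nu$, and let $g\nu$ have density $g$ with respect to $\nu$. Let $1_x$ be the indicator of the orthant $(-\infty,x]$, and put $\nu[x]=\nu(1_x)$ and $\|\nu\|=\sup_x|\nu[x]|$. The measures of total mass zero form the normed space $\mathcal M_0$.

For a pair $(\theta,F)$, put
$$\phi=\phi_\theta,\quad c=F(\phi),\quad p_1=\frac{\phi}{c},\quad p_0=\frac{1-\phi}{1-c},\quad P_y=p_yF.$$
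A subscript $k$ refers to study $k$, whose parameter is $\theta_k$, and is dropped when one study is discussed. Study $k$ has $n_{ky}$ observations from $P_{ky}$, with empirical law $\hat P_{ky}$. All observations are independent. Let
$$n_k=n_{k0}+n_{k1},\quad N=\sum_kn_k,\quad r_k=\frac{n_k}N,\quad q_{ky}=\frac{n_{ky}}{n_k},\quad\Delta_{ky}=\hat P_{ky}-P_{ky}.$$
All proofs are in the supplementary material at the end.

### 2.1 Identifiability

With $D=P_1-P_0=(\phi-c)F/\{c(1-c)\}$, we have
$$P_1=F+(1-c)D,\qquad P_0=F-cD.\tag{2}$$
Consequently, for every bounded $g$,
$$P_1(g)P_0-P_0(g)P_1=D(g)F-F(g)D.\tag{3}$$
The left side has an unbiased estimator from one case and one control. Let $\rho_{jk}=\operatorname{Corr}_F(\phi_j,\phi_k)$.

**Proposition 1.**

*(a) If $\operatorname{Cov}_F(X)$ is nonsingular and all $\beta_k\ne0$, the laws $P_{ky}$ determine $(F,\theta_1,\dots,\theta_K)$ if and only if $\rho_{jk}^2<1$ for some $j,k$.*

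*(b) Let $d=2$. Suppose study 1 has $N/4$ cases and $N/4$ controls, and every other study has one of each. For suitable $b$ and $\Theta$, neither $F$ nor $\alpha_1$ has a uniformly consistent estimator under conditions (C1)–(C3) of Section 2.4.*

Distinct nonzero slopes alone do not suffice in (a), as $\theta_2=-\theta_1$ shows.

### 2.2 The Score Functions

For one study, define
$$s_y=(y-\phi)z-P_y\{(y-\phi)z\},\qquad S=\sum_yq_y\Delta_y(s_y),\qquad J=\sum_yq_yP_y(s_ys_y^\top),$$
$$w=\sum_yq_yp_y,\qquad v=\partial_\theta w=\sum_yq_yp_ys_y.$$
The efficient score for $F$, written as a measure, and its information operator are
$$Z_k=\sum_yq_y\Delta_y-(v^\top J^{-1}S)F,\qquad A_k\nu=w\nu-\Big\{\sum_yq_yp_y\nu(p_y)+v^\top J^{-1}\nu(v)\Big\}F.$$

We also need their counterparts for an unrestricted risk function. With $\omega=\{c\phi/q_1+(1-c)(1-\phi)/q_0\}^{-1}$ and $\mathbf e=(1,\phi)^\top$, these are
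$$A_k^\circ\nu=\omega\nu-\big\{\omega\mathbf e^\top F(\omega\mathbf e\mathbf e^\top)^{-1}\nu(\omega\mathbf e)\big\}F,\qquad Z_k^\circ=A_k^\circ\{c\Delta_1+(1-c)\Delta_0\}.$$
Lemma 2 justifies both descriptions. Note that $A_k^\circ F=A_k^\circ D=0$.

Let $\mathcal L$ be a nonrandom, possibly empty, set of *large* studies with $\min_{k\in\mathcal L}n_k/\log N\to\infty$. Put
$$A=\sum_{k\in\mathcal L}r_kA_k+\sum_{k\notin\mathcal L}r_kA_k^\circ,\qquad Z=\sum_{k\in\mathcal L}r_kZ_k+\sum_{k\notin\mathcal L}r_kZ_k^\circ.\tag{4}$$

### 2.3 A Three-Step Algorithm

Assume all $n_k\ge3$, and let $\Theta$ be the parameter set.

**Step 1 (preliminary estimates).** Let $y_k$ label a largest group in study $k$. Form $M_k=\min(n_{k,1-y_k},\lfloor n_{k,y_k}/2\rfloor)$ disjoint triples $(X_1,X_0,X_*)$, each comprising a case, a control and another member of group $y_k$. For $G$ of mass one, let
$$\hat R_G(x,u,u')=\sum_k\frac{r_k(2y_k-1)}{M_k}\sum_{\text{triples}}\det\begin{pmatrix}1_x(X_1)-G[x]&1_u(X_1)-G[u]\\1_x(X_0)-G[x]&1_u(X_0)-G[u]\end{pmatrix}1_{u'}(X_*).$$
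This is affine in $G$. Let $\bar F$ minimize $\sup|\hat R_G|$ over probability measures on $\mathcal X$. This is a finite linear program: moving mass up to the grid generated by the observed coordinates and 1 cannot increase the criterion. Let $\bar\theta_k$ minimize
$$\sum_y\big|\hat P_{ky}(X)-\bar F\{p_y(\theta,\bar F)X\}\big|\qquad\text{over }\theta\in\Theta.$$

**Step 2 (update for arbitrary sizes).** Let $\lambda$ be the sum, over $I\subset\{1,\dots,d\}$, of Lebesgue measure on the face $\{u\in\mathcal X:u_j=1\text{ for }j\notin I\}$. Define $\Psi(G)\in\mathcal M_0$ by
$$\Psi(G)[x]=\int\{\hat R_G(x,u,u)-G[u]\hat R_G(x,u,\mathbf 1)\}\,\lambda(du).$$
With $\dot\Psi$ its derivative, set $\check F=\bar F-\dot\Psi(\bar F)^{-1}\Psi(\bar F)$.

**Step 2′ (efficient update, for $K=o(N)$).** Define $\varepsilon$ by $\varepsilon^8=K/N+\max_{k\in\mathcal L}(\log N)/n_k$, an empty maximum being zero. Retain the studies with $n_k\ge\varepsilon^{-4}$. Apply Step 1 to a pilot sample of $\lceil\varepsilon n_{ky}\rceil$ subjects from each retained group. A tilde denotes evaluation at the resulting $(\tilde\theta_k,\tilde F)$. Let $\hat P'_{ky}$ be the empirical law of the remaining subjects.

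For $k\notin\mathcal L$, put $\chi=c(1-c)(\phi-c)/\operatorname{Var}_F(\phi)$ and
$$\hat Z_k=\tilde A_k^\circ\{\hat P_1'(\tilde\chi)\hat P_0'-\hat P_0'(\tilde\chi)\hat P_1'\}.\tag{5}$$

For $k\in\mathcal L$, let $\tilde\tau(\theta)=\sum_yq_y\tilde F\{p_y(\theta,\tilde F)\tilde s_y\}$. This map vanishes at $\tilde\theta_k$ and is locally invertible there. Write the Taylor series
$$W(t):=w(\tilde\tau^{-1}(t),\tilde F)=\sum_{j\ge0}W_j[t,\dots,t],$$
where $W_j$ is symmetric and $j$-linear. For each $j\ge1$, split the remaining cases and the remaining controls into $j$ nearly equal blocks. Let $\hat\tau_{ji}$ be $\sum_yq_y\hat P_y(\tilde s_y)$ computed on block $i$, and put
$$\hat Z_k=\sum_yq_y\hat P_y'-\Big(\sum_{j=0}^{\lceil\log N\rceil}W_j[\hat\tau_{j1},\dots,\hat\tau_{jj}]\Big)\tilde F.\tag{6}$$
Set $\hat F=\tilde F+\tilde A^{-1}\sum_kr_k\hat Z_k$. This sum and the one defining $\tilde A$ run over retained studies.

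**Step 3 (coefficients).** With bars denoting evaluation at $(\bar\theta_k,\bar F)$, set
$$\hat\theta_k=\bar\theta_k+\bar J_k^{-1}\Big\{\sum_yq_{ky}\hat P_{ky}(\bar s_{ky})-(\hat F-\bar F)(\bar v_k)\Big\}.$$
Define $\check\theta_k$ likewise from $\check F$. If an update is undefined, return the preliminary estimate.

### 2.4 Asymptotic properties

Fix $d$, a constant $b>0$, and a known compact set $\Theta\subset\mathbb R\times(\mathbb R^d\setminus\{0\})$. We impose the following conditions.

- **(C1)** $\operatorname{Cov}_F(X)\succeq bI$.
- **(C2)** $\theta_k\in\Theta$ and $q_{ky}\ge b$ for all $k,y$.
- **(C3)** $\sum_{j,k}r_jr_k(1-\rho_{jk}^2)\ge b$.

No density is required. The design and all parameters may change with $N$, so the conclusions are uniform. For a fixed collection of studies with positive limiting shares, (C3) amounts to identifiability, by Proposition 1(a).

We consider normalized targets
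$$\kappa=\sqrt N\,F(g)+\sum_{k\in\mathcal K}\sqrt{n_k}\,a_k^\top\theta_k.$$
Here $|\mathcal K|$ and the $a_k$ are bounded, $\min_{k\in\mathcal K}n_k\to\infty$, and $g=\int1_u\,\mu(du)$ for a signed measure $\mu$ of bounded total variation. This class of $g$ includes orthant indicators and smooth functions. Write $\check\kappa$ and $\hat\kappa$ for the plug-in estimates. Asymptotic normality means that the Lévy distance to the stated normal law tends to zero.

**Theorem 1 (Consistency and asymptotic normality for every $K$).** *Assume (C1)–(C3) and all $n_k\ge3$. There is $C=C(d,b,\Theta)$ such that*
$$E\|\bar F-F\|\le CN^{-1/2},\qquad E|\bar\theta_k-\theta_k|\le Cn_k^{-1/2}.$$
*The operator $B=E\dot\Psi(F)$ has a uniformly bounded inverse on $\mathcal M_0$, and*
$$\check F-F=-B^{-1}\Psi(F)+O_p(N^{-1}),\tag{7}$$
$$\check\theta_k-\theta_k=J_k^{-1}\{S_k-(\check F-F)(v_k)\}+O_p(n_k^{-1}),\qquad k\in\mathcal K.\tag{8}$$
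*The error $\check\kappa-\kappa$ is asymptotically centered normal, with a bounded and consistently estimable variance. For fixed $F$, the process $\sqrt N(\check F-F)$ is asymptotically tight in $\ell^\infty(\mathcal X)$. It thus has a Gaussian weak limit whenever the covariances of its linear term converge.*

To state the efficiency results, put
$$f=g-\sum_{k\in\mathcal K}\sqrt{r_k}\,a_k^\top J_k^{-1}v_k,\qquad V=\sum_{k\in\mathcal K}a_k^\top J_k^{-1}a_k+\big(A^{-1}\{(f-F(f))F\}\big)(f).\tag{9}$$
Let $V^*$ be the semiparametric bound for $\kappa$, that is, the supremum of the Cramér–Rao bounds over smooth submodels. It equals (9) with $A$ replaced by $A^*=\sum_kr_kA_k$.

**Theorem 2 (Asymptotic normality and efficiency).** *Assume in addition that $K=o(N)$. Then*
$$\|\hat F-F-A^{-1}Z\|=o_p(N^{-1/2}).\tag{10}$$
*Expansion (8) and the tightness statement hold for $(\hat\theta_k,\hat F)$. The error $\hat\kappa-\kappa$ is asymptotically $N(0,V)$, and substituting $(\bar\theta_k,\bar F)$ in (9) estimates $V$ consistently.*

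*If $K=o(N/\log N)$ and $\mathcal L=\{k:n_k^2\ge N(\log N)/K\}$, then $V-V^*\to0$.*

The next theorem shows that, for very small studies, the excess of $V$ over $V^*$ cannot be removed. Let $\mathcal N_\delta$ consist of the parameters with $\|F'-F\|+\max_k|\theta_k'-\theta_k|\le\delta$.

**Theorem 3 (The efficiency bound for very small studies).** *Assume (C1)–(C3), $n_k\ge3$ and $K=o(N)$. Let $F$ be fixed, let the $\theta_k$ stay away from the boundary of $\Theta$, let $\mathcal K\subset\mathcal L$, and let $V\to V_\infty>0$. Suppose either*

*(i) $F$ has $m\ge d+2$ support points, their configuration avoids a certain Lebesgue-null subset of $\mathcal X^m$, and $\max_{k\notin\mathcal L}n_k\le(\log N)^\gamma$ with $0<\gamma<d/(m-1)$; or*

*(ii) $F$ has a density and $\max_{k\notin\mathcal L}n_k\le(\log N)^{o(1)}$.*

*Then, for every bounded, continuous, nondecreasing loss $\ell\ge0$,*
$$\lim_{\delta\downarrow0}\liminf_N\inf_{T}\sup_{\mathcal N_\delta}E\ell(|T-\kappa|)=\lim_{\delta\downarrow0}\limsup_N\sup_{\mathcal N_\delta}E\ell(|\hat\kappa-\kappa|)=E\ell(|N(0,V_\infty)|),$$
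*where $T$ ranges over all estimators.*

**Remark 1.** For fixed $K$, Theorem 2 gives the Gaussian limit and the efficiency in Theorem 2 of Tang et al. (2021), for a different estimator. Proposition 3 shows why the estimator must change when $K$ grows.

**Remark 2.** If $n_k\to\infty$ and $r_k\to0$, then (8) gives $\sqrt{n_k}(\check\theta_k-\theta_k)$ the covariance $J_k^{-1}$, which is the bound for *known* $F$. Tang et al. observed this effect with one much larger auxiliary study. Studies of three subjects each produce it too.

**Remark 3.** We do not determine the optimal variance for bounded study sizes, or in the remaining range of sizes up to order $\log N$. In case (ii), the lower bound uses discrete laws in the Kolmogorov neighborhoods $\mathcal N_\delta$. It makes no claim about smaller neighborhoods of a fixed density.

## 3 Two examples

In both examples, study 1 contains half of the subjects. The others have a common size, common sampling fractions and a common parameter $\theta_2$. Parameters and fractions are fixed, $\theta_1$ and $\theta_2$ are interior to $\Theta$, (C1) holds, and $\rho_{12}^2<1$.

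### 3.1 The two bounds differ

Define
$$\xi_k^*=\frac{q_{k1}(1+e^{\theta_k^\top z})}{c_k^2}-\frac{q_{k0}(1+e^{-\theta_k^\top z})}{(1-c_k)^2}.$$

**Proposition 2.** *Let $F$ have $d+2$ support points and let $\mathcal L=\{1\}$. Suppose $q_{k1}\ne c_k$ for $k=1,2$, and $\xi_1^*$ is not affine on the support. Then $V-V^*$ is a positive constant for some coordinate of $\theta_1$.*

For almost every $\beta_1$, the function $e^{\beta_1^\top x}$ is not affine on the support. The last hypothesis then excludes at most one value of $q_{11}$.

By Theorem 3, the bound $V^*$ can therefore be unattainable with $K\asymp N/(\log N)^\gamma$, for any $0<\gamma<d/(d+1)$. Hence no smaller power of $\log N$ works in Theorem 2 for all dimensions.

### 3.2 Maximum likelihood fails much earlier

**Proposition 3.** *Let $d=2$ and let $F$ be uniform on three noncollinear points. Study 1 has $n^2$ cases and $n^2$ controls, and $n$ further studies have $n$ of each, so $K\sim\sqrt N/2$. Suppose $c_1\ne1/2$ and $\phi_2$ takes three distinct values. Maximize the likelihood over $\Theta^K$ and the laws on the observed points. Then $\sqrt N(\theta_1^{\rm ML}-\theta_1)$ has a normal limit with nonzero mean.*

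## Supplementary material

### S.1 Preliminaries

Let $H$ be the Sobolev space $H^{2d}(\mathcal X)$. It is a Hilbert space, multiplication in it is continuous, and it embeds in $C^d$. The fundamental theorem of calculus in each coordinate gives $a=\int1_u\,a^\sharp(u)\lambda(du)$, with $\|a^\sharp\|_\infty\le C\|a\|_H$. Since $\|1_u\nu\|\le\|\nu\|$,
$$\|a\nu\|+|\nu(a)|\le C\|a\|_H\|\nu\|.\tag{11}$$

Let $X_i\sim Q_i$ be independent vectors of fixed dimension, and let $a_i$ be constants. Symmetrization and the entropy bound for VC classes give
$$E\Big\|\sum_i a_i(\delta_{X_i}-Q_i)\Big\|\le C\Big(\sum_i a_i^2\Big)^{1/2}$$
(van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

More generally, let $L_i\nu=a_i\nu+(T_i\nu)G$, where $a_i\in H$, $T_i$ is a bounded finite-rank integral operator into $H$, and $G$ is a probability measure. Then
$$E\Big\|\sum_iL_i(\delta_{X_i}-Q_i)\Big\|\le C\Big\{\sum_i(\|a_i\|_H^2+\|T_i\|^2)\Big\}^{1/2}.\tag{12}$$
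For the first part of $L_i$, integrate the preceding inequality against $\lambda$. For the second, add variances in $H$.

**Lemma 1.** *Under (C1)–(C2), $\operatorname{Var}_F(\phi_\theta)\ge1/C$ and $J\succeq I/C$. If $\theta'$ lies in a fixed bounded set and $P_y'$ corresponds to $(\theta',F)$, then*
$$|\theta-\theta'|\le C\sum_y|P_y(X)-P_y'(X)|.\tag{13}$$

*Proof.* The mean value theorem and (C1) give
$$(\theta-\theta')^\top F\{(\phi_\theta-\phi_{\theta'})z\}\ge|\theta-\theta'|^2/C.\tag{14}$$
Taking $\theta'=(\operatorname{logit}c,0)$ yields $|D(X)|\ge1/C$, and the variance bound follows by Cauchy–Schwarz. Next, (2) gives
$$(c-c')D(X)=c'(P_1'-P_1)(X)+(1-c')(P_0'-P_0)(X).$$
So $|c-c'|$ is bounded by the right side of (13). Since $F(\phi_\theta z)=cP_1(z)$, (14) now implies (13).

Differentiating (13) in a direction $t$ gives $|t|\le C\sum_y|P_y(Xs_y^\top t)|\le C(t^\top Jt)^{1/2}$. ∎

By Lemma 1 and (11), the coefficient functions of Section 2.2, and $\chi$, are uniformly bounded and Lipschitz in $(\theta,F)$ as elements of $H$. The same holds for $A_k$ and $A_k^\circ$ in operator norm.

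For functions $\psi_y(x)$, write
$$\Delta_k(\psi)=\sum_yq_y\Delta_y(\psi_y),\qquad\langle\psi,\psi'\rangle_k=\sum_yq_y\operatorname{Cov}_{P_y}(\psi_y,\psi_y').$$
Then $\operatorname{Cov}\{\Delta_k(\psi),\Delta_k(\psi')\}=\langle\psi,\psi'\rangle_k/n_k$. Perturbing $F$ in direction $hF$ and the log odds in direction $\xi(x)$ gives the score $n_k\Delta_k\{h+(y-\phi)\xi\}$.

**Lemma 2.**

*(a) Let $\psi$ be the residual of $h$ after projection, in $\langle\cdot,\cdot\rangle_k$, on $\{(y-\phi)\xi:\xi\text{ affine}\}$. Then $Z_k(h)=\Delta_k(\psi)$ and $(A_k(hF))(h')=\langle\psi,h'\rangle_k$. The same holds for $Z_k^\circ$ and $A_k^\circ$, with $\xi$ unrestricted.*

*(b) Under (C1)–(C3), for any set $\mathcal L$, the operator $A$ is a bijection of $\mathcal M_0$ and $\|A^{-1}\|\le C$.*

*Proof.* (a) The affine case follows from $\langle h,s\rangle_k=F(hv)$.

In the other case, let $g=\omega(h-a^\top\mathbf e)$, with $a=(a_0,a_1)^\top$ chosen so that $F(g\mathbf e)=0$. Then $P_y(g)=0$, and $Z_k^\circ(h)=\Delta_k(\psi)$ for $\psi_1=cg/q_1$ and $\psi_0=(1-c)g/q_0$. Since $\phi\psi_1+(1-\phi)\psi_0=g/\omega$,
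$$\psi_y=h+(y-\phi)(\psi_1-\psi_0+a_1)-a_0-a_1y.$$
Functions of $y$ alone have norm zero. Direct substitution gives $\langle\psi,(y-\phi)\xi\rangle_k=0$ and $\langle\psi,h'\rangle_k=F(gh')=(A_k^\circ(hF))(h')$.

(b) By (a),
$$(A_k(hF))(h)\ge(A_k^\circ(hF))(h)=\min_aF\{\omega(h-a^\top\mathbf e)^2\}.$$
Let $u_k$ be $\phi_k$ standardized under $F$. The operator $\sum r_ku_k\otimes u_k$ has squared Hilbert–Schmidt norm $\sum r_jr_k\rho_{jk}^2\le1-b$. Hence, for $F(h)=0$,
$$(A(hF))(h)\ge C^{-1}\sum_kr_k\{F(h^2)-F(hu_k)^2\}\ge C^{-1}(1-\sqrt{1-b})F(h^2).\tag{15}$$

Write $A\nu=w_*\nu-(T\nu)F$. Here $w_*$ and $1/w_*$ are bounded in $H$, and $T$ is bounded into $H$ with a symmetric kernel. Also $AF=0$, and every $A\nu$ has mass zero.

Given $\mu\in\mathcal M_0$, put $\nu_1=\mu/w_*$. Then $A\nu_1=\mu-(T\nu_1)F$, so $F(T\nu_1)=0$. By (15), there is a centered $h$ with $A(hF)=(T\nu_1)F$ and $\|h\|_{L^2(F)}\le C\|\mu\|$. The measure $\nu=\nu_1+hF-\nu_1(1)F$ lies in $\mathcal M_0$, solves $A\nu=\mu$, and has norm at most $C\|\mu\|$.

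Finally, $A\nu=0$ forces $\nu=(T\nu/w_*)F$, so (15) gives injectivity. ∎

### S.2 Proof of Proposition 1

(a) If $\rho_{jk}^2<1$, then $D_j$ and $D_k$ are not proportional, and the two lines in (2) meet only at $F$. This determines each $c_k$, then $\phi_k=c_k\,dP_{k1}/dF$, and then $\theta_k$.

Otherwise, for small $t\ne0$, we can write $1+t(\phi_1-c_1)=a_k\phi_k+a_k'(1-\phi_k)$ with $a_k,a_k'>0$ for every $k$. Multiply $F$ by this function and add $\log(a_k/a_k')$ to $\alpha_k$. All the $P_{ky}$ are unchanged.

(b) On three noncollinear points, every risk function with values in $(0,1)$ is logistic. Thus any distinct positive laws $P_1,P_0$ are compatible with any $F$ strictly between them. Let $U$ be uniform, and let $E_1,E_2$ be small, linearly independent measures of mass zero.

Each two-subject study independently takes $(P_1,P_0)=(M+D/2,M-D/2)$. The pair $(M,D)$ is drawn uniformly from four values, according to one of two schemes:

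- $F=U$, with values $(U,\pm E_1)$ and $(U,\pm E_2)$;
- $F=U-E_1/4$, with values $(U+E_1/4,\pm\sqrt{3/2}\,E_1)$ and $(U-E_1/4,\pm E_2)$.

In each scheme, $F$ is interior to every segment. In both, the observed pair has law $U\otimes U-(E_1\otimes E_1+E_2\otimes E_2)/8$.

Give study 1 the laws $U\pm E_1/2$. Its prevalence is $1/2$ in the first scheme and $1/4$ in the second, so its intercepts differ by $\log3$. The data have the same law under both schemes, and (C1)–(C3) hold with probability tending to one. ∎

### S.3 Proof of Theorem 1

*The mean equation.* Put $R_G=E\hat R_G$ and $\nu=G-F$. By (2),
$$R_G(x,u,u')=\sum_kr_k(2y_k-1)\{\nu[x]D_k[u]-\nu[u]D_k[x]\}P_{k,y_k}[u'].$$
In particular, each triple's contribution has mean zero at $G=F$. Also $(2y_k-1)(P_{k,y_k}-F)=|y_k-c_k|D_k$.

Regard distribution functions as elements of $L^2(\lambda)$, and let $\Gamma=\sum_kr_k|y_k-c_k|\,D_k\otimes D_k$. Then
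$$(B\nu)[x]=\int\{R_G(x,u,u)-F[u]R_G(x,u,\mathbf1)\}\lambda(du),\qquad B=(\operatorname{tr}\Gamma)I-\Gamma.\tag{16}$$

*Invertibility.* We have
$$\langle D_j,\phi_k^\sharp\rangle_{L^2(\lambda)}=D_j(\phi_k)=\frac{\operatorname{Cov}_F(\phi_j,\phi_k)}{c_j(1-c_j)}.$$
By Lemma 1, $D_j(\phi_j)D_k(\phi_k)-D_j(\phi_k)D_k(\phi_j)\ge(1-\rho_{jk}^2)/C$. Cauchy–Schwarz for exterior products then shows that the Gram determinant of $D_j,D_k$ is at least $(1-\rho_{jk}^2)^2/C$. Summing, and using (C3) and Jensen's inequality, gives
$$(\operatorname{tr}\Gamma)^2-\operatorname{tr}\Gamma^2\ge1/C.$$
Since $\operatorname{tr}\Gamma\le C$, the trace exceeds the largest eigenvalue by at least $1/C$. Hence $\|\nu\|_{L^2(\lambda)}\le C\|B\nu\|$. The identity $(\operatorname{tr}\Gamma)\nu=B\nu+\Gamma\nu$ now gives $\|\nu\|\le C\|B\nu\|$. An injective finite-rank perturbation of a nonzero multiple of the identity is bijective, so $B$ is invertible.

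*Rates.* Let $\zeta$ be the Kolmogorov distance in $\mathbb R^{3d}$ between the signed, weighted empirical measure of the triples and its mean. Since $M_k\ge n_k/C$,
$$E\zeta\le C\Big(\sum_k r_k^2/M_k\Big)^{1/2}\le CN^{-1/2}.$$
Uniformly over probability measures $G$, $\sup|\hat R_G-R_G|\le C\zeta$. Minimality and $R_F=0$ give $\sup|R_{\bar F}|\le C\zeta$, so (16) yields $\|\bar F-F\|\le C\zeta$. Minimality of $\bar\theta_k$, with (11) and (13), gives
$$|\bar\theta_k-\theta_k|\le C\Big\{\|\bar F-F\|+\sum_y|\Delta_{ky}(X)|\Big\}.\tag{17}$$
Both moment bounds follow.

*Expansions.* The map $\Psi$ is quadratic with bounded second derivative, and $\|\Psi(F)\|+\|\dot\Psi(\bar F)-B\|\le C\zeta$. Its derivative is also a finite-rank perturbation of a multiple of the identity. It therefore has a uniformly bounded inverse with probability tending to one. Taylor's formula gives (7).

Expanding $P_y$ about $(\bar\theta_k,\bar F)$, and applying (11) to $\Delta_y(\bar s_y-s_y)$, gives
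$$\sum_yq_y\hat P_y(\bar s_y)=S_k+\bar J_k(\theta_k-\bar\theta_k)+(F-\bar F)(\bar v_k)+O_p(n_k^{-1}).$$
This proves (8) for any root-$N$ consistent estimate of $F$ used in Step 3.

*Normality and variance.* The linear part of $\check\kappa-\kappa$ is a sum of independent centered terms, one for each triple or unused subject. They have deterministic bounds that tend uniformly to zero and have bounded sum of squares. Lindeberg's theorem applies, and the sum of the squared terms consistently estimates the variance. Substituting $\bar F$, $\bar\theta_k$ for $k\in\mathcal K$, and $\dot\Psi(\bar F)$ changes each term by a uniform $o_p(1)$ multiple of its bound. Consistency is thus preserved.

*Tightness.* By (16), the linear term in (7) has the form $aF+\sum_i\mu_i$, where $\|a\|_\infty=O_p(N^{-1/2})$ and the $\mu_i$ are independent and centered. Each $|\mu_i|$ is at most $C/N$ times the sum of $F$ and two point masses at observations.

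Use the totally bounded semimetric $\|1_x-1_{x'}\|_{L^2(F)}$. In it, $\sqrt N\,aF$ is Lipschitz with constant $O_p(1)$. The summands of $\sqrt N\sum_i\mu_i$ are uniformly small. Since $P_{ky}\le CF$, its increment variances are at most $C$ times the squared semimetric. Its random covering numbers are polynomial because orthants form a VC class. These conditions give asymptotic equicontinuity (van der Vaart and Wellner, 1996, Theorem 2.11.1). ∎

### S.4 Proof of Theorem 2

*The pilot.* The discarded studies have total weight at most $K\varepsilon^{-4}/N\le\varepsilon^4$, and all large studies are retained. The pilot design eventually satisfies (C1)–(C3) with $b/2$. Put
$$\nu=F-\tilde F,\qquad\eta_k=\|\nu\|+|\tilde\theta_k-\theta_k|,\qquad\eta^2=\sum_kr_k\eta_k^2,$$
with sums over retained studies. Theorem 1 and (17) give
$$\|\nu\|=O_p\{(\varepsilon N)^{-1/2}\},\qquad\eta=O_p(\varepsilon^{7/2}),\qquad\max_{k\in\mathcal L}\eta_k=O_p(\varepsilon^{7/2}).\tag{18}$$
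The last bound uses Hoeffding's inequality and a union bound over at most $N$ studies. In particular, $\eta\|\nu\|=o_p(N^{-1/2})$.

With probability tending to one, the pilot estimates themselves satisfy (C1)–(C3) with $b/2$. Lemma 2 then gives $\|\tilde A^{-1}\|\le C$, and $\|\tilde A-A\|\le C(\eta+\varepsilon^4)$. We condition on the pilot and write $\Delta_y'=\hat P_y'-P_y$.

*Studies outside $\mathcal L$.* We have $\tilde F(\tilde\chi)=0$ and $\tilde D(\tilde\chi)=1$, and $\tilde A_k^\circ$ annihilates $\tilde F$ and $\tilde D$. By (3), the conditional mean of (5) is exactly
$$D(\tilde\chi)\tilde A_k^\circ\nu-\nu(\tilde\chi)\tilde A_k^\circ(D-\tilde D)=\tilde A_k^\circ\nu+O(\eta_k\|\nu\|).\tag{19}$$
The error carries the factor $\|\nu\|$, which is why no growth rate for $n_k$ is needed.

The centered part of (5) is
$$\tilde A_k^\circ\{\hat P_1'(\tilde\chi)\Delta_0'-\hat P_0'(\tilde\chi)\Delta_1'\}+\Delta_1'(\tilde\chi)\tilde A_k^\circ P_0-\Delta_0'(\tilde\chi)\tilde A_k^\circ P_1.\tag{20}$$
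The variables $\hat P_1'(\tilde\chi)-(1-c)$ and $\hat P_0'(\tilde\chi)+c$ have mean square at most $C(\eta_k^2+1/n_k)$. Apply (12) conditionally on all cases for the first variable, and on all controls for the second. Replacing the first term of (20) by $\tilde A_k^\circ\{c\Delta_1'+(1-c)\Delta_0'\}$ then changes the $r_k$-weighted sum by $O_p\{N^{-1/2}(\eta^2+K/N)^{1/2}\}$.

For the other terms of (20), note that
$$\tilde A_k^\circ P_y=\tilde A_k^\circ\{p_y\nu+(p_y-\tilde p_y)\tilde F\}=a_{ky}\nu+a_{ky}'\tilde F,$$
where $\|a_{ky}\|_H\le C$ and $\|a_{ky}'\|_H\le C\eta_k$. Adding variances in $H$ and using (11), their weighted sum is $O_p\{N^{-1/2}(\|\nu\|+\eta)\}$.

*Studies in $\mathcal L$.* The maps $\tilde\tau$ and $w(\cdot,\tilde F)$, the latter with values in the complexification of $H$, are bounded and holomorphic on a complex ball of fixed radius about $\tilde\theta_k$. The derivative of $\tilde\tau$ at the center is $\tilde J\succeq I/C$. The inverse function theorem and Cauchy's estimates give, uniformly in $k$,
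$$\|W_j\|\le C^{j+1},\qquad W_1[t]=\tilde v^\top\tilde J^{-1}t.$$

For each $j$, the $\hat\tau_{ji}$ are independent with mean $\tau=\sum_yq_yP_y(\tilde s_y)=O(\eta_k)$. Thus (6) has mean $\sum_yq_yP_y-W(\tau)\tilde F$, up to the Taylor tail. By (18), with probability tending to one this tail is at most $1/N$ for all $k\in\mathcal L$.

Next use the identity
$$P_y-p_y(\theta_k,\tilde F)\tilde F=p_y\big\{\nu-\nu(p_y(\theta_k,\tilde F))\tilde F\big\}=\tilde p_y\{\nu-\nu(\tilde p_y)\tilde F\}+O(\eta_k\|\nu\|).$$
It implies $\tau-\tilde\tau(\theta_k)=\nu(\tilde v)+O(\eta_k\|\nu\|)$, and therefore
$$W(\tau)=w(\theta_k,\tilde F)+\tilde v^\top\tilde J^{-1}\nu(\tilde v)+O(\eta_k\|\nu\|).$$
The conditional mean of (6) is consequently
$$\tilde A_k\nu+O(\eta_k\|\nu\|+N^{-1}).\tag{21}$$

The empirical measures and the term $j=1$ in (6) have centered part $Z_k$, with pilot coefficients and with $\Delta'_y$ in place of $\Delta_y$.

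For $j\ge2$, use $E|\hat\tau_{ji}-\tau|^2\le Cj/n_k$, and put $\zeta_k=\eta_k+\{(\log N)/n_k\}^{1/2}$. Telescoping over the independent blocks bounds the $L^2(H)$ norm of the centered $j$th term by $C^{j+1}j^{3/2}\zeta_k^{j-1}n_k^{-1/2}$. These bounds sum to at most $C\zeta_kn_k^{-1/2}$ once $\zeta_k$ is small. By independence across studies, their weighted total is $O_p(N^{-1/2}\max_{\mathcal L}\zeta_k)=o_p(N^{-1/2})$.

*Combining the studies.* We make three replacements in the remaining linear terms.

1. Replacing the pilot coefficient functions by the true ones costs $O_p(\eta N^{-1/2})$, by (12).
2. Replacing the factor $\tilde F$ by $F$ costs $O_p(\|\nu\|N^{-1/2})$, by (11).
3. Replacing $\Delta'$ by $\Delta$ and restoring the discarded studies changes the observation weights by amounts with sum of squares $O(\varepsilon/N)$. By (12), this costs $o_p(N^{-1/2})$.

With (19) and (21), we obtain
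$$\sum_kr_k\hat Z_k=\tilde A(F-\tilde F)+Z+o_p(N^{-1/2}).$$
Since $\|Z\|=O_p(N^{-1/2})$ by (12), this proves (10).

Expansion (8) follows as in S.3. So does tightness, using $w_*A^{-1}Z=Z+(TA^{-1}Z)F$ in the notation of Lemma 2.

*Variance and efficiency.* Write $A^{-1}\{(f-F(f))F\}=hF$, choosing the bounded version $h=\{f-F(f)+T(hF)\}/w_*$. Symmetry of $T$ gives $(A^{-1}Z)(f)=Z(h)$. Hence $\hat\kappa-\kappa=\Lambda+o_p(1)$, where
$$\Lambda=\sum_{k\in\mathcal K}\sqrt{n_k}\,a_k^\top J_k^{-1}S_k+\sqrt N\,Z(h).\tag{22}$$
By Lemma 2(a), $Z(h)$ is uncorrelated with every $S_k$, and $\operatorname{Var}\Lambda=V$. Lindeberg's theorem gives normality.

By the same lemma, $\Lambda$ has covariance $\sqrt NF(gh')+\sum_{\mathcal K}\sqrt{n_k}a_k^\top t_k$ with the score for any direction $(h'F,t_1,\dots,t_K)$. This is the derivative of $\kappa$ in that direction. When (4) is formed with $\mathcal L=\{1,\dots,K\}$, $\Lambda$ is itself such a score. Cauchy–Schwarz then identifies its variance as $V^*$.

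For the stated choice of $\mathcal L$, we have $\min_{\mathcal L}n_k/\log N\to\infty$ and $\sum_{k\notin\mathcal L}r_k\le\{K(\log N)/N\}^{1/2}\to0$. Thus $\|A-A^*\|\to0$ and $V-V^*\to0$.

Finally, (9) is Lipschitz with respect to
$$\|F-F'\|+\sum_k r_k|\theta_k-\theta_k'|+\sum_{k\in\mathcal K}|\theta_k-\theta_k'|.$$
Since $\sum r_kn_k^{-1/2}\le(K/N)^{1/2}$, Theorem 1 shows that its plug-in estimate is consistent. ∎

### S.5 Proof of Theorem 3

We first show that, in a small study, a signed mixture of logistic models reproduces any perturbation of the risk function exactly. Constants may now depend on $F$ and $\delta$. Let $Q_\theta$ be the law of the whole sample of one study at $(\theta,F)$.

**Lemma 3.** *In case (i), fix a small $\delta>0$. Let $k\notin\mathcal L$, and let $\dot Q$ be the derivative of $Q_{\theta_k}$ when the log odds move in a direction $\xi$ with $\|\xi\|_\infty\le C$. There is a signed measure $\pi_k$ on $\{|\theta-\theta_k|\le\delta/2\}$ such that*
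$$\int Q_\theta\,\pi_k(d\theta)=\dot Q,\qquad\pi_k(1)=0,\qquad|\pi_k|(1)\le N^{o(1)},$$
*uniformly in $k$.*

*Proof.* Choose a rational $\sigma$ with $(m-1)/d<1+\sigma<1/\gamma$. For nonzero $l\in\mathbb Z^m$ with $\sum l_j=0$, the configurations with $|\sum l_jx_j|\le|l|^{-\sigma}$ have measure at most $C|l|^{-d(1+\sigma)}$. This is summable over the lattice, which has rank $m-1$.

Put $n=\lceil(\log N)^\gamma\rceil$. By Borel–Cantelli, outside a null set the frequencies
$$\zeta_l=\sum_jl_j(1,x_j^\top)^\top,\qquad l\in\{0,\dots,n\}^m,$$
are separated by at least $n^{-\sigma}/C$. They also satisfy $|\zeta_l|\le Cn$.

We claim that, for real coefficients $a_l$,
$$\max_l|a_l|\le e^{Cn^{1+\sigma}\log^2n}\sup_{|\theta-\theta_k|\le\delta/2}\Big|\sum_la_le^{\theta^\top\zeta_l}\Big|.\tag{23}$$
Recentering at $\theta_k$ costs a factor $e^{Cn}$, so take the center to be zero. Let $|a_{l_0}|$ be maximal, put $t=n^{-2-\sigma}$, and define
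$$U(\zeta)=\sum_{i=1}^{d+1}\{e^{t(\zeta-\zeta_{l_0})_i}-1\}^2.$$
For $l\ne l_0$, $U(\zeta_l)$ lies in $[u_0,u_1]=[t^2n^{-2\sigma}/C,\ Ct^2n^2]$.

Let $p$ be the Chebyshev polynomial of degree $L$ for this interval, normalized by $p(0)=1$. On the interval, $|p|\le2e^{-L\sqrt{u_0/u_1}}$. With $L=\lceil Cn^{1+\sigma}\log n\rceil$, it follows that
$$\Big|\sum_la_l\,p(U(\zeta_l))\Big|\ge|a_{l_0}|/2.$$

All roots of $p$ are at least $u_0$. Expanding its product form shows that $p(U(\zeta))$ is a combination of functions $e^{\theta^\top(\zeta-\zeta_{l_0})}$ with $|\theta|\le2Lt\to0$. The absolute coefficients sum to at most $\{1+4(d+1)/u_0\}^L\le e^{CL\log n}$. This proves (23), whose exponential factor is $N^{o(1)}$ because $\gamma(1+\sigma)<1$.

Now let $T$ be any statistic of the study. Under a risk function with odds $o_j$ at $x_j$, its expectation is
$$\frac{\Pi(o_1,\dots,o_m)}{c^{n_{k1}}(1-c)^{n_{k0}}\prod_j(1+o_j)^n},$$
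where $\Pi$ is a polynomial of degree at most $n$ in each variable. For bounded log odds, the denominator lies between $e^{-Cn}$ and $e^{Cn}$ and has logarithmic derivative $O(n)$. On the logistic model, $\Pi$ is a sum of the form in (23). Therefore
$$|\dot Q(T)|\le N^{o(1)}\sup_{|\theta-\theta_k|\le\delta/2}|Q_\theta(T)|.$$
The Hahn–Banach and Riesz theorems supply $\pi_k$. Taking $T=1$ shows that it has mass zero. ∎

*Lower bound in case (i).* By Lemma 2(a), (22) can be written as
$$\Lambda=N^{-1/2}\sum_k\Lambda_k,\qquad\Lambda_k=n_k\Delta_k\{h+(y-\phi_k)\xi_k\}.$$
For $k\notin\mathcal L$, the $\xi_k$ are uniformly bounded. For $k\in\mathcal L$, we have $\xi_k=t_k^\top z$ with $t_k=J_k^{-1}\{a_k/\sqrt{r_k}-F(hv_k)\}$, where $a_k=0$ outside $\mathcal K$.

Define an experiment indexed by $u\in\mathbb R$. The covariate law is $(1+uh/\sqrt N)F$, and large studies have parameters $\theta_k+ut_k/\sqrt N$. Each other study draws its parameter independently from
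$$\{1-N^{-1/4}|\pi_k|(1)\}\delta_{\theta_k}+N^{-1/4}|\pi_k|+uN^{-1/2}\pi_k,$$
where $\pi_k$ comes from Lemma 3 with $\xi=\xi_k$. For fixed $u$ and large $N$, these are probability measures, and all resulting parameters lie in $\mathcal N_\delta$. The target is nonrandom and equals $\kappa+uV$.

Every sample outcome of a study outside $\mathcal L$ has probability at least $e^{-Cn}=N^{-o(1)}$. Its mixture law at $u=0$ is therefore $Q_{\theta_k}\{1+O(N^{-1/4+o(1)})\}$. By Lemma 3, its likelihood ratio at $u$ against $0$ is
$$1+uN^{-1/2}\{\Lambda_k+O(N^{-1/4+o(1)})\},$$
uniformly over studies and outcomes, with $|\Lambda_k|\le Cn$. There are at most $N$ such factors, and each has mean one.

Expand their logarithms, together with the ordinary likelihood ratios of the observations in large studies. Lindeberg's theorem gives the log likelihood ratio
$$u\Lambda'-u^2V_\infty/2+o_p(1),\qquad\Lambda'\Rightarrow N(0,V_\infty),$$
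where $\Lambda'$ is $\Lambda$ centered under the mixture at $u=0$.

The experiment is thus locally asymptotically normal with information $V_\infty$, and the target has limiting derivative $V_\infty$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds its asymptotic minimax risk below by $E\ell(|N(0,V_\infty)|)$. A mixture risk cannot exceed the supremum over $\mathcal N_\delta$, so the lower bound follows.

*Lower bound in case (ii).* The empirical law of $m$ independent draws from $F$ almost surely avoids the null set and tends to $F$ in norm. Fix such a law $F'$ arbitrarily close to $F$. Case (i) applies at $F'$, along subsequences on which its variance (9) converges. That variance differs from $V$ by $O(\|F'-F\|)$, and a small neighborhood of $F'$ lies in $\mathcal N_\delta$. Let $F'\to F$.

*Upper bound.* For small $\delta$, Theorem 2 holds uniformly on $\mathcal N_\delta$. On that set, (9) differs from $V$ by $O(\delta)$. ∎

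### S.6 Proofs for Section 3

Moving the log odds in direction $\xi$ changes $w$ at the rate
$$\dot w[\xi]=\phi(1-\phi)\Big[\Big(\frac{q_1}c-\frac{q_0}{1-c}\Big)\xi-F\{\phi(1-\phi)\xi\}\,\xi^*\Big].\tag{24}$$
Moreover $\langle h,(y-\phi)\xi\rangle_k=F(h\dot w[\xi])$ and $t^\top v=\dot w[t^\top z]$. If $q_1\ne c$, then $\dot w[\xi]=0$ forces $\xi$ to be a multiple of $\xi^*$.

**Proof of Proposition 2.** In study 2, choose a nonaffine $\xi$ such that $(y-\phi)\xi$ is orthogonal to $s$. Suppose $A_2=A_2^\circ$ on the measures $hF$. Then the two projections in Lemma 2(a) coincide, so $(y-\phi)\xi$ is orthogonal to every $h(x)$. Hence $\xi$ is a nonzero multiple of $\xi^*$.

The function $(y-\phi)\xi$ is then also orthogonal to $y\theta^\top z=(y-\phi)\theta^\top z+\phi\,\theta^\top z$. This means $\operatorname{Cov}_{P_1}\{(1-\phi)\xi^*,\theta^\top z\}=0$. But
$$(1-\phi)\xi^*=q_1/c^2-q_0e^{-\theta^\top z}/(1-c)^2$$
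is strictly increasing in $\theta^\top z$, a contradiction.

Thus $A^{-1}-(A^*)^{-1}$ is nonzero and positive semidefinite on the centered functions, a space of dimension $d+1$. By (24) and the hypothesis on $\xi_1^*$, the $d+1$ components of $v_1$ form a basis of that space. Take $g=0$ and $\mathcal K=\{1\}$ in (9). Then $V-V^*$ is a nonzero positive semidefinite form in $a_1$, so it is positive at some coordinate vector. ∎

**Proof of Proposition 3.** Hoeffding's inequality gives $\max_{k,y}\|\Delta_{ky}\|\to0$ in probability. The likelihood inequality and Pinsker's inequality show that the fitted laws converge to the true ones for study 1 and at least one other study. Their segments meet only at $F$, so $F^{\rm ML}\to F$.

For $G$ and empirical laws near the truth, Lemma 1 and the implicit function theorem give a unique smooth maximizer in $\theta$ for each study. Denote fitted quantities by a dagger. The profile score for $G$ is $U_k(G)=\frac12\sum_y(\hat P_{ky}-P_{ky}^\dagger)$. At the truth, its derivative in $G$ is $-A_k$, and its linear term in the data is $Z_k$.

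For a small study, the quadratic term of $U_k(F)$ has mean $\mu_*/n$ for a fixed measure $\mu_*$, and standard deviation $O(1/n)$. The cubic remainder has mean absolute size $O(n^{-3/2})$. Expanding $\sum r_kU_k(F^{\rm ML})=0$ and using $N=4n^2$ gives
$$F^{\rm ML}-F=(A^*)^{-1}\Big(\sum_kr_kZ_k+N^{-1/2}\mu_*\Big)+o_p(N^{-1/2}).$$

The likelihood equation for $\theta_1$ yields (8) for the MLE. Every function on three noncollinear points is affine, and $c_1\ne1/2$. So (24) shows that the components of $v_1$ span the centered functions. It remains to prove $\mu_*\ne0$.

Consider a small study with $G=F$. Regard measures as vectors in $\mathbb R^3$, and let $\mu$ be the cross product of $1$ and $\phi$. All its entries are nonzero. The likelihood equations read $(1-\phi^\dagger)(\hat P_1-P_1^\dagger)=\phi^\dagger(\hat P_0-P_0^\dagger)$. Both residuals have mass zero, so for some scalar $t$,
$$\hat P_1=P_1^\dagger+t\phi^\dagger\mu^\dagger,\qquad\hat P_0=P_0^\dagger+t(1-\phi^\dagger)\mu^\dagger,\qquad U=t\mu^\dagger/2.$$
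By (2), $\Omega:=\det(\hat P_1,\hat P_0,F)=a_1^\dagger t+a_2^\dagger t^2$, where
$$a_1=\det\big(D,\{c\phi+(1-c)(1-\phi)\}\mu,F\big),\qquad a_2=\det(\phi\mu,\mu,F).$$

The functional $\det(D,\cdot,F)$ is a nonzero multiple of $\nu\mapsto\sum\nu_i\mu_i/F_i$, since both annihilate $F$ and $\phi F$. Thus $a_1\ne0$. Also $a_2\ne0$, because $\mu$ and $\phi\mu$ are independent vectors of mass zero.

Let $\Omega_1$ and $\Omega_2$ be the linear and bilinear parts of $\Omega$ in $(\Delta_1,\Delta_0)$. The quadratic part of $2U$ is
$$\Omega_2\,\mu/a_1+\Omega_1\,\partial_\theta(\mu/a_1)J^{-1}S-\Omega_1^2\,a_2\mu/a_1^3.$$
Independence of cases and controls gives $E\Omega_2=0$. Since $\det(P_1,P_0,F)$ vanishes for all $\theta$, we have $E(\Omega_1S)=0$. Finally, $a_1\ne0$ and nondegeneracy of the multinomial covariances give $nE\Omega_1^2>0$. Hence $\mu_*\ne0$. ∎
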